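# Certifying Coupled Learning Dynamics Beyond Their Track Record

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of coupled learners has run for $T$ steps without leaving its admissible regime. Its update field is unknown. For how much longer can it be trusted, and how far may a slower level move its parameters? We answer these questions given only a Lipschitz constant $L$, a noise floor, the current state and the unordered collection of visited states.

Four theorems are proved, all for small learning rates. The *Certified Lifetime Theorem* turns a kernel density estimate of the visited states into a robust safety certificate. It assumes no stability, no gradient structure and no timescale separation. The *Sharp Extrapolation Theorem* shows that a $\lambda$-contracting system with Gaussian noise is certified for $T^{1+\lambda/L-\varepsilon}$ steps, and that no monitor can exceed the exponent $1+\lambda/L$. The *Completeness Theorem* shows that a record confined to the basin of any transitive attractor, including a chaotic one, certifies $T^{1+c}$ steps. The *Safe Meta-Adaptation Theorem* gives a contract under which meta-learning adds vanishing risk and can still traverse every safe branch of attractors in a vanishing fraction of the mission.

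## 1. Introduction

### 1.1. Context and Motivation

Bychkov [1] considers a drone swarm in which Hebbian plasticity, multi-agent reinforcement learning and meta-learning run together, and asks for a guarantee that the swarm stays in its admissible regime. His condition on the top level is that each meta-update be shorter than the *robustness margin*, the distance to the parameters at which an invariant fails. He proposes to compute this margin at run time and to use it as an early warning [1, Definition 9, Theorem 3, Remark 1].

### 1.2. The Problem of the Unobserved Margin

The invariant that matters most is that the lower levels will not collapse during the mission. Its failure set is determined by a closed-loop learning field that the designer does not know. That field need not be a gradient, and it may have cycles or chaos. Collapse may come from a local bifurcation, a boundary crisis or a rare run of noise. If collapse is irreversible, the failure set cannot be found by trial either.

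The only evidence is therefore a failure-free record. Without structural assumptions, a record of length $T$ supports claims about roughly $T$ further steps, and none about changed parameters [2]. We ask how much more follows from the kind of Lipschitz contract used in [1].

### 1.3. Existing Results and Their Limitations

Three lines of work come close.

(a) Multi-timescale theory assumes that the fast dynamics have a stable equilibrium [3, 4].

(b) Early-warning theory mainly detects the approach of a local bifurcation [5, 6].

(c) Data-driven barrier certificates use transitions sampled across the domain, or a calibrated model [7, 8].

**The remaining gap.** To our knowledge, no result bounds the lifetime and robustness margin of an unknown system from visited states alone, for general attractors, or determines how far such a bound can extend beyond the data.

### 1.4. Contributions

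Our monitor computes a height $\ell$ and an edge slope $s$ from the log-density of the record. With learning rate $\eta$, it certifies a lifetime of essentially

$$\exp\Big(\frac1\eta\Big[\ell+\frac{s^2}{4L}\Big]\Big).$$

The intuition for the second term is as follows. A density that falls off with slope $s$ reveals an inward drift of at least $s/2$. An $L$-Lipschitz field needs distance $s/(2L)$ to lose that drift, and crossing this unvisited zone costs action $s^2/(4L)$.

1. **Theorem 1 (Certified Lifetime).** The certificate is valid for every system satisfying our assumptions, including under adversarial disturbances.
2. **Theorem 2 (Sharp Extrapolation).** For contracting systems with Gaussian noise, the optimal exponent is $1+\lambda/L$.
3. **Theorem 3 (Completeness).** A polynomial gain holds for every transitive attractor, with no hyperbolicity or mixing assumption.
4. **Theorem 4 (Safe Meta-Adaptation).** The certificate replaces the unknown margin of [1] and permits progress along every safe branch.

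## 2. Related Work

### 2.1. Multi-Timescale Learning and Safety

Two-timescale stochastic approximation [3] and safety results based on singular perturbations [4] reduce the dynamics to a manifold of fast equilibria. We make no such reduction. The lower levels are monitored jointly at their actual rates, and none of the estimates of [1] is used.

### 2.2. Early Warning of Critical Transitions

Rising variance and autocorrelation are the standard indicators [5]. They can miss transitions in systems with complex dynamics [9] and transitions caused by noise [10]. Potentials have also been reconstructed from observed densities [11]. The closest rigorous work is that of Kuehn, Malavolta and Rasmussen [6], who obtain a warning from the edge of the visited set for one-dimensional maps with bounded noise. We share their idea of looking at the edge. Our result holds in every dimension and bounds the probability of failure.

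### 2.3. Data-Driven Safety Certificates

Supermartingale barriers go back to Kushner [12]. They can be learned from independently sampled transitions [7] or combined with statistical models for safe exploration [8]. Trajectory data suffice for monotone systems [13]. Lyapunov density models [14] use control to keep a system where its training data are dense. Our monitor is passive and fits no dynamics. Part of its barrier lies in a region that has never been visited.

### 2.4. Large Deviations

The small-noise limit of the negative log-density is the quasipotential, which solves a Hamilton–Jacobi equation and is a Lyapunov function [15]. Lemma 4 is a single-trajectory form of this fact. It is modelled on the inf-convolution argument for convex Hamilton–Jacobi equations [16]. The change of measure in Lemma 6 is the standard one from [15], and the entropy inequalities come from [17]. The new parts are the certificate, its optimal exponent and its completeness.

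## 3. Formal Framework

### 3.1. Learning System Model

**Definition 1 (Monitored System).** The state $x_n\in\mathbb R^d$ collects the plastic weights and coordination parameters. It evolves by

$$x_{n+1}=x_n+\eta v_{n+1},\qquad v_{n+1}=F(x_n,\theta,\xi_{n+1})+\sigma\zeta_{n+1}+e_{n+1}.\tag{1}$$

Here $\theta$ is the meta-parameter, $\xi_n$ is the experience, $\sigma\zeta_n$ is optional exploration noise, and $e_n$ is a disturbance of size at most $\delta$. The *admissible regime* is a known bounded open set $\mathcal U$.

The rule $F$ is unknown apart from a Lipschitz constant $L$. It may combine Hebbian terms, policy gradients, modulation and clamps. A slower level is represented by a smaller coefficient or by updates at randomly chosen ticks. We write $f_\theta=\mathbb E F(\cdot,\theta,\xi)$ for the mean field and $\Phi^\theta$ for its flow. The system is *undisturbed* if $e_n=0$.

### 3.2. Record Statistics

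Fix an accuracy $\kappa\in(0,1/20]$. For a record $x_0,\dots,x_T$ put

$$a=\eta\log T,\qquad t=\frac{\kappa}{8L},\qquad \gamma=1-\kappa.$$

**Definition 2 (Height and Steepness).** For $x\in\mathbb R^d$ let

$$k_n(x)=e^{-|x-x_n|^2/(2t\eta)},\qquad p_n(x)=\frac{x-x_n}{t},\qquad Z(x)=\sum_{n<T}k_n(x).$$

Let $\langle\cdot\rangle$ denote the average over $n<T$ with weights $k_n(x)/Z(x)$. Define

$$U=\eta\log Z,\qquad \bar p=\langle p_n\rangle,\qquad q=\langle|p_n|^2\rangle.$$

We call $U$ the *height* and $q$ the *steepness*. The well-visited sets are $S=\{U\ge\kappa a\}$ and $S^+=\{U\ge\kappa a/2\}$. The *edge* is $S^+\setminus S$.

### 3.3. Contract System

**Definition 3 (Certified Lifetime).** A point $x\in S^+$ is *flat* if $q(x)<q_0:=(8\delta/\kappa)^2+\sqrt{\eta a}$. Let $\ell$ be the infimum of $U$ over the flat points together with $x_T$. Put

$$s=\min\Big\{\inf_{S^+\setminus S}\sqrt q,\ \ 2L\operatorname{dist}(S,\partial\mathcal U)\Big\},\qquad b=\ell+\frac{s^2}{4L}.$$

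If the record and $S^+$ lie in $\mathcal U$ and $\ell>\kappa a$, the monitor outputs

$$\widehat T=\exp\frac{(1-6\kappa)b-4\kappa a}{\eta}.\tag{2}$$

Otherwise it outputs $\widehat T=0$.

**Contract (Certified Meta-Update).** A mission of $N$ steps is divided into blocks of $T$ steps. The meta-level may change $\theta$ only at the end of a block whose record gives $\widehat T\ge N/\eta^2$. Each change has size at most $\delta$, and at most $1/\eta$ changes are made.

### 3.4. Assumptions

**A1 (Bounded Lipschitz Rule).** $|F|\le B$ and $|F(x,\theta,\xi)-F(x',\theta',\xi)|\le L|x-x'|+|\theta-\theta'|$.

**A2 (Inputs).** All processes are adapted to a filtration $(\mathcal F_n)$. The $\xi_n$ are identically distributed and $\zeta_n\sim N(0,I)$. The variables $\xi_{n+1},\zeta_{n+1}$ and $\mathcal F_n$ are independent. The disturbance is arbitrary subject to $|e_n|\le\delta\le1$.

**A3 (Noise Floor).** For some $P\in(0,\infty]$ and every $\theta$, the function

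$$H(x,p)=\log\mathbb E\,e^{p\cdot(F(x,\theta,\xi)+\sigma\zeta)}$$

satisfies $\nabla_p^2H\succeq I$ for $x\in\mathcal U$ and $|p|\le P$.

If $\sigma=1$, A3 holds with $P=\infty$. It also covers strictly bounded steps. If $\sigma=0$ and the coordinates are scaled so that $\operatorname{Cov}F\succeq2I$ on $\mathcal U$, it holds with $P=\log2/(2B)$, because exponential tilting reduces variances by at most a factor $e^{2B|p|}$.

**A4 (Record Length).** $\eta^{-20/\kappa}\le T\le e^{\bar a/\eta}$, where $\bar a$ is a finite constant with $64L\bar a\le\kappa P^2$.

**Conventions.** A1–A4 are in force throughout, and $\eta$ is sufficiently small. The threshold for $\eta$ and the constants $C$ depend only on $d,B,L,\sigma,\kappa,\bar a,\mathcal U$, and on further data named in a statement. Limits refer to $\eta\to0$. By A4, $\eta=o(a)$, $\eta=o(q_0)$, and $Z\ge\eta^{-10}$ on $S^+$.

## 4. Main Results

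Lemmas 1–4 are used to show that the certificate is valid. Lemmas 5 and 6 are used to show that it is large, and that its exponent cannot be improved.

### 4.1. Auxiliary Lemmas

**Lemma 1 (One-Step Estimates).** The function $W(x,p)=H(x,p)+\delta|p|$ is convex in $p$. For $c\in[0,1]$,

$$|W(x,p)-W(y,p)|\le L|x-y||p|,\tag{3}$$

$$W(x,cp)\le cW(x,p)-\tfrac12c(1-c)|p|^2\,\mathbf 1\{x\in\mathcal U,\ |p|\le P\}.\tag{4}$$

For $\mathcal F_n$-measurable $p$ and small $\varepsilon\ge0$, with $v=v_{n+1}$,

$$\log\mathbb E[e^{p\cdot v+\varepsilon|v|^2}\mid\mathcal F_n]\le W(x_n,p)+C\varepsilon(1+|p|^2),\tag{5}$$

$$\log\mathbb E[e^{p\cdot v-\varepsilon|v|^2}\mid\mathcal F_n]\ge W(x_n,p)-2\delta|p|-C\varepsilon(1+|p|^2).\tag{6}$$

*Proof.* Log-moment generating functions are convex. Inequality (3) follows from A1, and (4) from A3 and $H(x,0)=0$.

For (5) and (6), use $|p\cdot e_{n+1}|\le\delta|p|$ and tilt the law of $(\xi,\zeta)$ by $e^{p\cdot(F+\sigma\zeta)}$. Under the tilted law, $\zeta'=\zeta-\sigma p$ is standard normal, and $|v|^2\le C(1+|p|^2+|\zeta'|^2)$. The Gaussian integral gives (5), and Jensen's inequality gives (6). ∎

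**Lemma 2 (Geometry of a Record).** For every record, all $x,h$, and all $u>0$, we have $\nabla U=-\bar p$ and

$$|\bar p|^2\le q\le 2(a-U)/t,\tag{7}$$

$$U(x+h)\ge U(x)-\bar p(x)\cdot h-\frac{|h|^2}{2t},\tag{8}$$

$$\max_{|h|=u}U(x+h)\ge U(x)+\gamma u\sqrt{q(x)}-\frac{u^2}{2t}-C\eta.\tag{9}$$

Every point of $S^+$ is within $\sqrt{2ta}$ of the record.

*Proof.* The weights $k_n/Z$ have Shannon entropy $tq/(2\eta)+\log Z$, which is at most $\log T$. This gives (7). Next,

$$Z(x+h)=Z(x)\,e^{-|h|^2/(2t\eta)}\langle e^{-h\cdot p_n/\eta}\rangle,$$

which gives the gradient and, by Jensen's inequality, (8).

Let $\omega$ be uniform on the unit sphere. The function $g(w)=\mathbb E\,e^{\sqrt w\,\omega_1}$ is a power series in $w$ with nonnegative coefficients, so it is convex on $[0,\infty)$. The average of $\langle e^{-h\cdot p_n/\eta}\rangle$ over $|h|=u$ is therefore at least

$$g(u^2q/\eta^2)\ge\mathbb P(\omega_1\ge\gamma)\,e^{\gamma u\sqrt q/\eta}.$$

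This proves (9). Finally, $Z(x)\ge1$ forces $k_n(x)\ge1/T$ for some $n$. ∎

**Lemma 3 (Counting Visits).** For any adapted process $(x_n)$ there is an event $\mathcal E\in\mathcal F_T$ of probability at least $1-e^{-\eta^{-3/2}}$ on which the following holds. For all $x\in\mathcal U$, all lags $1\le j\le\eta^{-3}$, and both choices $g_n=k_n(x)$ and $g_n=k_n(x)|p_n(x)|^2$,

$$\Big|\sum_{n<T}g_n-\sum_{n=j}^T\mathbb E[g_n\mid\mathcal F_{n-j}]\Big|\le2\eta\sum_{n<T}g_n+\eta^{-7}.\tag{10}$$

*Proof.* Both choices take values in $[0,1]$ and are $\eta^{-1}$-Lipschitz in $x-x_n$. For adapted $Y_i\in[0,1]$ with conditional means $m_i$, the processes $\exp\sum_i(\pm\eta(Y_i-m_i)-\eta^2m_i)$ are supermartingales. Hence

$$\Big|\sum(Y_i-m_i)\Big|\le\eta\sum m_i+\eta^{-3}$$

except with probability $2e^{-\eta^{-2}}$.

Apply this for each $j$, each residue class modulo $j$, and each $x$ in an $(\eta/T)$-net of $\mathcal U$. There are at most $e^{C/\eta}$ cases. Summing over the classes, passing from the net to all $x$, and restoring at most $j+1$ end terms gives an additive error of at most $2\eta^{-6}$. Rearranging gives (10). ∎

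**Lemma 4 (The Record Is a Barrier).** Suppose that $\mathcal E$ holds and that the record and $S^+$ lie in $\mathcal U$. At every non-flat $x\in S^+$,

$$W(x,\gamma\bar p(x))\le-\kappa q(x)/10.$$

*Proof.* We have

$$k_{n+1}=k_n\exp\big(p_n\cdot v_{n+1}-\eta|v_{n+1}|^2/(2t)\big).$$

By (6), and by (10) with $j=1$,

$$\big\langle\exp\big(W(x_n,p_n)-2\delta|p_n|-C\eta(1+|p_n|^2)\big)\big\rangle\le1+3\eta.$$

Here $q\le C$ by (7), and $\delta\le\kappa\sqrt q/8$ because $x$ is not flat. Jensen's inequality gives

$$\langle W(x_n,p_n)\rangle\le\kappa q/4+C\eta.$$

Terms with $|p_n|>P$ have $k_n\le T^{-4}$ by A4. Since $k_n|p_n|^2\le C\eta\sqrt{k_n}$, they contribute at most $C\eta$ to $q$. Now use convexity, then (3) with $|x-x_n|=t|p_n|$, and then (4):

$$W(x,\gamma\bar p)\le\langle W(x_n,\gamma p_n)\rangle+\gamma Ltq\le\gamma\Big(\frac\kappa4-\frac\kappa2+\frac\kappa8\Big)q+C\eta.$$

The claim follows from $\gamma\ge19/20$ and $\eta=o(q_0)$. ∎

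Write $\operatorname{Ent}k=\mathbb E[k\log k]-\mathbb Ek\log\mathbb Ek$. We use three standard facts [17, Chapters 4–5].

- For a function of independent variables, $\operatorname{Ent}$ is at most the expected sum of the entropies in each variable separately.
- For a Lipschitz function $k>0$ of a standard Gaussian vector, $\operatorname{Ent}k\le\frac12\mathbb E[|\nabla k|^2/k]$.
- For bounded $g$, $\mathbb E[kg]\le\operatorname{Ent}k+\mathbb Ek\,\log\mathbb Ee^g$.

**Lemma 5 (Entropy Bound).** Run the undisturbed chain for $j$ steps from a fixed point. Suppose that each map $y\mapsto y+\eta F(y,\theta,\xi)$ is $\chi$-Lipschitz and that $|F(y,\theta,\xi)-F(y,\theta,\xi')|\le\beta$. The rule need not be bounded. Put

$$\Gamma=\sum_{i<j}\chi^{2i},\qquad\Lambda=\max_{i<j}\chi^i,\qquad D=\sigma^2+4\beta^2.$$

Then, for fixed $x$, the variables $k=k_j(x)$ and $p=p_j(x)$ satisfy

$$\operatorname{Ent}k\le\frac\Gamma2\,\mathbb E\big[k\,(D|p|^2+\beta^4\Lambda^2\eta^2/t^2)\big].$$

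*Proof.* The endpoint $x_j$ is $\sigma\eta\sqrt\Gamma$-Lipschitz in $(\zeta_1,\dots,\zeta_j)$. This block therefore contributes at most $\frac12\sigma^2\Gamma\,\mathbb E[k|p|^2]$.

Let $k'$ be obtained by resampling $\xi_{j-i}$. By Jensen's inequality, the entropy in this variable is at most

$$\operatorname{Cov}(k,\log k)=\mathbb E[(k-k')_+\log(k/k')]\le\mathbb E[k\,(\log(k/k'))_+^2].$$

Resampling moves $x_j$ by at most $\eta\beta\chi^i$, so

$$\log(k/k')\le\beta\chi^i|p|+\eta\beta^2\chi^{2i}/(2t).$$

Square this bound and sum over $i$. ∎

**Lemma 6 (Tracking and Steering).** Fix $\tau,r,M>0$ and consider the undisturbed chain. The following hold uniformly in $x_0$ and $\theta$.

(i) For some $c>0$, the chain stays within $r$ of $\Phi^\theta_{i\eta}(x_0)$ for all $i\le\tau/\eta$, except with probability $e^{-c/\eta}$.

(ii) Let $\sigma=1$, and let $z$ be an $M$-Lipschitz path from $x_0$ of duration at most $\tau$. Define its action by $I=\frac12\int|\dot z-f_\theta(z)|^2$. The chain stays within $r$ of $z(i\eta)$ throughout with probability at least $e^{-(I+o(1))/\eta}$, uniformly in $z$.

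*Proof.* The accumulated noise is a martingale with $O(1/\eta)$ sub-Gaussian increments of scale $O(\eta)$. The exponential maximal inequality and Gronwall's lemma give (i).

For (ii), let $\mathbb Q$ shift each $\zeta_i$ by the average of $\dot z-f_\theta(z)$ over the corresponding step. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)\le I/\eta$. By the argument for (i), the event $E$ in question has $\mathbb Q(E)\to1$. Conclude with

$$\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.\qquad∎$$

### 4.2. Theorem 1: Certified Lifetime

The first theorem needs nothing beyond A1–A4. In particular, the system may be unstable, and the record need not be stationary.

**Theorem 1 (Certified Lifetime).** On the event $\mathcal E$, which has probability at least $1-e^{-\eta^{-3/2}}$, the following holds whenever $\widehat T>0$. For every $N\ge1$ and every future disturbance allowed by A2,

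$$\mathbb P\big(x_n\notin\mathcal U\text{ for some }n\le T+N\ \big|\ \mathcal F_T\big)\le N/\widehat T.$$

*Remark.* By A1, a parameter change of size at most $\delta$ is such a disturbance, even if it varies in time and is chosen adversarially. So $\delta$ is a certified robustness margin for the horizon $\widehat T$.

*Proof.* Condition on $\mathcal F_T$. Put $\mu=\kappa\sqrt{La}$ and $u=t\mu$, and note that $\eta=o(\mu^2)$.

By (7), $s\le\sqrt{2a/t}$, and $|\nabla U|\le\sqrt{2a/t}$ wherever $U\ge0$. Along a segment of length $2u$ starting in $S$, the height thus falls by at most $2u\sqrt{2a/t}=\kappa^{3/2}a<\kappa a/2$. Hence the closed $2u$-neighbourhood of $S$ lies in $S^+$.

**Step 1: The edge is rarely visited.** Let

$$G=\exp\big(-\gamma\max\{U,\kappa a/2\}/\eta\big).$$

If $x_n=x\in S^+$, then (8) and (5) give

$$\mathbb E[G(x_{n+1})\mid\mathcal F_n]\le G(x)\,e^{W(x,\gamma\bar p(x))+C\eta}.$$

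If $U(x)<\ell$, then $x$ is not flat, and Lemma 4 bounds the last factor by $1-\eta$. If $U(x)\ge\ell$, the right side is at most $Ce^{-\gamma\ell/\eta}$. Outside $S^+$, the function $G$ is at its maximum and cannot increase.

We have $G(x_T)\le e^{-\gamma\ell/\eta}$. On the edge, $U<\ell$ and $G\ge e^{-\kappa a/\eta}$. Summing the drift inequalities gives

$$\mathbb E\,\#\{T\le n<T+N:\ x_n\in S^+\setminus S\}\le\frac{CN}{\eta}\,e^{-(\gamma\ell-\kappa a)/\eta}.\tag{11}$$

**Step 2: The drift beyond the edge.** Let $r=\operatorname{dist}(x,S)\ge u$, let $y\in S$ be a nearest point, and put $\nu=(x-y)/r$. On the closed ball of radius $r$ about $x$ we have $U\le\kappa a=U(y)$. Hence $\bar p(y)=h\nu$ for some $h\ge0$.

The point $x'=y+u\nu$ belongs to the edge, and the ball of radius $u$ about $x'$ lies in the previous ball. Applying (9) at $x'$ and (8) at $y$ gives

$$\kappa a\ge U(x')+\gamma us-\frac{u^2}{2t}-C\eta\ge\kappa a-uh+\gamma us-\frac{u^2}{t}-C\eta.$$

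Thus $h\ge\gamma s-2\mu$, and so

$$\gamma h\ge s':=(1-2\kappa)s-2\mu.$$

Since $U(y)<\ell$, Lemma 4 gives $W(y,\gamma h\nu)\le0$. Also $h\le P$ by (7) and A4. By (4) at $y$, followed by (3),

$$W(x,w\nu)\le-\tfrac12w\,(s'-w-2Lr)\qquad(0\le w\le s').\tag{12}$$

**Step 3: The unvisited zone is rarely crossed.** Put

$$g=(1-6\kappa)\frac{s^2}{4L}-2\kappa a.$$

We claim that a chain at distance between $u$ and $2u$ from $S$ leaves $\mathcal U$ before this distance drops below $u$ with probability at most $e^{-g/\eta}$. If $s<10\mu$, then $g\le0$ and there is nothing to prove.

Otherwise define

$$r_*=\frac{s'-2\mu}{2L},\qquad\psi(r)=\int_0^r(s'-\mu-2L\rho)_+\,d\rho.$$

Then $2u<r_*\le\operatorname{dist}(S,\partial\mathcal U)$. For $u\le r\le r_*$, take $w=\psi'(r)\in[\mu,s']$ in (12) to obtain $W(x,w\nu)\le-\mu^2/2$.

The function $\psi$ is concave and nondecreasing, and

$$\operatorname{dist}(x+\eta v,S)\le|x-y+\eta v|\le r+\eta\,\nu\cdot v+\frac{\eta^2|v|^2}{2u}.$$

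Since $w/u\le C$, one step increases $\psi(\operatorname{dist}(\cdot,S))/\eta$ by at most $w\nu\cdot v+C\eta|v|^2$. By (5) and $\eta=o(\mu^2)$, the process $\exp(\psi(\operatorname{dist}(x_n,S))/\eta)$ is a supermartingale while the distance lies in $[u,r_*]$.

Optional stopping bounds the probability by $e^{-(\psi(r_*)-\psi(2u))/\eta}$. The claim follows because

$$\psi(r_*)-\psi(2u)\ge\frac{s'(s'-2\mu)-\mu s}{4L}\ge\frac{(1-4\kappa)s^2-7\mu s}{4L}\ge g,$$

where the last step uses $\mu s\le\kappa(s^2/4+La)$.

**Step 4: Combining the bounds.** The chain starts at $x_T\in S$. Suppose that it leaves $\mathcal U$ and that all its steps have length at most $u$. Just after its last visit to $\{\operatorname{dist}(\cdot,S)<u\}$ before the exit, it lies in the edge and begins a crossing as in Step 3. By (11), this has probability at most

$$\frac{CN}{\eta}\,e^{-(\gamma\ell-\kappa a+g)/\eta}\le\frac{CN}{\eta\,T^{\kappa}\,\widehat T}\le\frac N{2\widehat T}.$$

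A given step exceeds $u$ with probability at most $Ce^{-u^2/(C\eta^2)}\le CT^{-1/(C\eta)}$. Since $\widehat T\le T^C$, this is at most $1/(2\widehat T)$. Adding the two contributions proves the theorem. ∎

**Corollary 1.1 (Agent-Wise Contracts).** Suppose that each agent's own parameters satisfy (1), with the influence of all other agents included in its disturbance. Let agent $i$ compute $\widehat T_i>0$ from its own record. On the intersection of the events $\mathcal E_i$, the probability that any agent fails in the next $N$ steps is at most $\sum_iN/\widehat T_i$.

This is a union bound, and each certificate involves only one agent's dimension.

### 4.3. Theorem 2: Sharp Extrapolation

We next determine how far a certificate can reach when the lower levels happen to contract. The monitor is not told that they do.

**Theorem 2 (Sharp Extrapolation).** Let $0<\lambda\le L$.

(a) Suppose that on $\mathcal U$ the rule agrees with a possibly unbounded rule $\tilde F$ on $\mathbb R^d$ that is $L$-Lipschitz in $x$, varies by at most $\beta$ in $\xi$, and satisfies

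$$(\tilde F(x,\xi)-\tilde F(y,\xi))\cdot(x-y)\le-\lambda|x-y|^2.$$

Put $\lambda'=\lambda/(\sigma^2+4\beta^2)$. Let the record be undisturbed and start at the zero $x_*$ of $\mathbb E\tilde F$. Suppose that $\mathcal U$ contains the ball of radius $3\sqrt{a/\lambda'}$ about $x_*$, and that $\delta^2\le\kappa^3\lambda'a/64$. Then, with probability tending to one,

$$\widehat T\ge T^{\,1+\lambda'/L-20\kappa}.$$

In particular, for $\sigma=1$ and $\beta=0$ the exponent is $1+\lambda/L-20\kappa$.

(b) Fix $a,\varepsilon>0$. Let $\sigma=1$, $x_0=0$ and $T=\lfloor e^{a/\eta}\rfloor$. Let $\mathcal U$ be the ball of radius $R=4\sqrt{a/\lambda}$ about $0$. Let $F_0$ be the rule $-\lambda x$, clamped at norm $B=\lambda R$.

There is a rule $F_1$ with the same constants $L,B$ such that:

- the undisturbed laws of $(x_0,\dots,x_T)$ under $F_0$ and $F_1$ have total variation distance $o(1)$;
- under $F_1$, the chain leaves $\mathcal U$ within $T^{1+\lambda/L+\varepsilon}$ steps with probability tending to one.

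Thus any monitor that certifies this horizon for $F_0$ with probability $\pi$ issues a false certificate for $F_1$ with probability $\pi-o(1)$. This includes randomized monitors that see the whole ordered trajectory.

*Proof of (a).* By A3, $D=\sigma^2+4\beta^2\ge1$, so $\lambda'\le L$. Run the chain with $\tilde F$. In Lemma 5 we may take

$$\chi^2=1-2\eta\lambda+\eta^2L^2,\qquad\Gamma\le\frac{1+o(1)}{2\lambda\eta}.$$

**Step 1: Localization.** The recursion $\mathbb E|x_{n+1}-x_*|^2\le\chi^2\mathbb E|x_n-x_*|^2+C\eta^2$ gives $\mathbb E|x_n-x_*|^2\le C\eta$. Apply Gaussian concentration conditionally on the $\xi_i$, and then the bounded differences inequality [17]. They show that $|x_n-x_*|$ is sub-Gaussian about its mean with variance proxy $\eta^2\Gamma D$. For fixed $c>0$,

$$\mathbb P\big(|x_n-x_*|^2\ge ca/\lambda'\big)\le T^{-c+o(1)}.\tag{13}$$

With probability tending to one, the record therefore lies within $\sqrt{2a/\lambda'}$ of $x_*$ and coincides with the record of $F$. By Lemma 2, $S^+$ then lies within $2\sqrt{a/\lambda'}$ of $x_*$. Consequently $2L\operatorname{dist}(S,\partial\mathcal U)\ge2\sqrt{\lambda'a}$.

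**Step 2: Steepness.** Take $j=\lfloor\eta^{-3}\rfloor$. Let $m=\mathbb Ek_j(x)$ and $m'=\mathbb E[k_j(x)|p_j(x)|^2]$ for the chain started at $x_*$. Coupling two chains through the same noise shows that the conditional expectations in (10) differ from $m$ and $m'$ by at most $C\chi^j/\eta\le1/T$. On $\mathcal E$, for $x\in S^+$, we obtain

$$m=(1+O(\eta))Z/T,\qquad m'/m=q+O(\eta).$$

Moreover,

$$\frac{\eta\operatorname{Ent}k_j}{m}=\eta\log\frac1m-\frac{t\,m'}{2m}.$$

Lemma 5 now gives

$$a-U\le q\Big(\frac t2+\frac{1+o(1)}{4\lambda'}\Big)+C\eta.$$

Since $t/2\le\kappa/(16\lambda')$, it follows that

$$q\ge4\lambda'(1-\kappa/2)(a-U)-C\eta\quad\text{on }S^+.$$

Hence $s^2\ge4\lambda'(1-2\kappa)a$. Since $q_0\le\kappa\lambda'a+o(a)$, every flat point has $U\ge(1-\kappa)a$.

**Step 3: The current state.** With probability tending to one, $|x_T-x_*|^2\le\sqrt{\eta a}$. At every point $x$ of this ball, $m\ge\frac12e^{-2\sqrt{\eta a}/(t\eta)}=T^{-o(1)}$. So (10) gives $U(x_T)\ge(1-\kappa)a$.

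Altogether $b\ge(1-2\kappa)(1+\lambda'/L)a$. Substitution in (2) proves (a).

*Proof of (b).* For small $\varepsilon'>0$ let $r_0=(1+\varepsilon')\sqrt{a/\lambda}$. Define

$$F_1(x)=-\varphi(|x|)\frac{x}{|x|},\qquad\varphi(r)=\begin{cases}\lambda r,&r\le r_0,\\(\lambda r_0-L(r-r_0))_+,&r>r_0.\end{cases}$$

Since $|\varphi'|\le L$ and $\varphi(r)/r\le\lambda$, this rule is $L$-Lipschitz. It is bounded by $B$. It equals $F_0$ on the ball of radius $r_0$, which by (13) contains the record with probability tending to one. This proves the first assertion.

From any point of $\mathcal U$, move radially outward to radius $R+1$ at speed $\varphi(r)+\varepsilon'$. This takes bounded time. Its action under $F_1$ is at most

$$\frac12\int_0^{R+1}\frac{(2\varphi+\varepsilon')^2}{\varphi+\varepsilon'}\,dr\le\lambda r_0^2\Big(1+\frac\lambda L\Big)+2\varepsilon'(R+1).$$

For small $\varepsilon'$ this is less than $a(1+\lambda/L+\varepsilon/3)$. By Lemma 6(ii), each block of $O(1/\eta)$ steps produces an exit with conditional probability at least $T^{-1-\lambda/L-\varepsilon/2}$. The second assertion follows. ∎

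### 4.4. Theorem 3: Completeness

Heterogeneous learners need not settle at an equilibrium. The next theorem shows that the monitor works without one.

**Definition 4 (Transitive Attractor).** A compact set $\mathcal A$ is a *transitive attractor for* a compact set $K\supset\mathcal A$ at the parameter $\theta$ if it is the $\omega$-limit set of some orbit of $\Phi^\theta$, and

$$\sup_{y\in K}\operatorname{dist}(\Phi^\theta_\tau(y),\mathcal A)\to0\qquad(\tau\to\infty).$$

**Theorem 3 (Completeness).** Let $\sigma=1$ and $0<a_0<\bar a$. Let $\mathcal A$ be a transitive attractor for $K\subset\mathcal U$ at $\theta_0$. There are $c,\kappa_0,\delta_0>0$ with the following property. If $\kappa\le\kappa_0$, $\delta\le\kappa\delta_0$, $|\theta-\theta_0|\le\delta_0$ and $a\in[a_0,\bar a]$, then an undisturbed record at $\theta$ satisfies

$$\mathbb P\big(\text{the record lies in }K\text{ and }\widehat T<T^{1+c}\big)\to0,$$

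uniformly in its starting point.

*Proof.* Assume that $\mathcal E$ holds and that the record lies in $K$. By Lemma 2, we can choose $\kappa_0$ so that $t\le1$ and $S^+$ lies within $\frac12\operatorname{dist}(K,\partial\mathcal U)$ of $K$. The constants introduced below do not depend on $\kappa$, although the threshold for $\eta$ does.

**Step 1: The record is steep away from $\mathcal A$.** We show that for each $\rho>0$ there is $q_\rho>0$ such that, for $\theta$ close enough to $\theta_0$,

$$q(x)\ge q_\rho\quad\text{if }x\in S^+\text{ and }\operatorname{dist}(x,\mathcal A)\ge3\rho.\tag{14}$$

Choose $\tau$ after which the flow at $\theta_0$ keeps $K$ within $\rho/2$ of $\mathcal A$, and put $j=\lceil\tau/\eta\rceil$. Start the chain at any $y\in K$. By Gronwall's lemma and Lemma 6(i), the event $E=\{\operatorname{dist}(x_j,\mathcal A)>2\rho\}$ has probability at most $e^{-c_1/\eta}$.

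Write $k=k_j(x)$ and $p=p_j(x)$. Lemma 5, with $\chi=1+\eta L$ and $\beta=2B$, gives

$$\operatorname{Ent}k\le\frac{C_1}{\eta}\,\mathbb E[k(|p|^2+\eta)].$$

The third entropy fact, with $g=c_1\mathbf 1_E/\eta$, now yields

$$c_1\mathbb E[k\mathbf 1_E]\le C_1\mathbb E[k(|p|^2+\eta)]+\eta\,\mathbb Ek.$$

Off $E$ we have $|p|\ge\rho$. Hence $\mathbb Ek\le C_2\mathbb E[k|p|^2]$ for small $\eta$. Sum this over the starting points $x_{n-j}\in K$ and apply (10). This proves (14) with $q_\rho=1/(2C_2)$.

**Step 2: The record is high near $\mathcal A$.** We show that for each $\varepsilon\in(0,a_0/10]$ there is $\rho>0$ such that, for $\theta$ close enough to $\theta_0$,

$$U(x)\ge a-4\varepsilon\quad\text{if }x\in\mathcal U\text{ and }\operatorname{dist}(x,\mathcal A)\le3\rho.\tag{15}$$

Choose $\rho$ with $40(1+L)^2\rho^2\le\varepsilon$. Take an orbit with $\omega$-limit set $\mathcal A$. By compactness it has two finite segments, separated by at least two time units, each of which passes within $\rho$ of every point of $\mathcal A$.

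Join $y\in K$ to $x$ as follows. Follow the flow at $\theta_0$ for time $\tau$, arriving within $2\rho$ of the first segment. Then follow the orbit, removing the offset linearly over one time unit. Stop at a point of the second segment within $4\rho$ of $x$, introducing the offset to $x$ linearly over the last time unit.

These paths are uniformly Lipschitz, and their durations are bounded by some $\tau_1$. Their action at $\theta_0$ is at most $10(1+L)^2\rho^2$. Their action at $\theta$ is therefore at most

$$20(1+L)^2\rho^2+\tau_1|\theta-\theta_0|^2\le\varepsilon.$$

Lemma 6(ii), with $r=\sqrt{t\varepsilon}$, gives

$$\sum_{1\le j\le\tau_1/\eta}\mathbb E_y\,k_j(x)\ge e^{-3\varepsilon/\eta}.$$

Sum over $y=x_n$ with $n\le T/2$. For some lag $j$, the sum of conditional expectations in (10) is then at least $\eta Te^{-3\varepsilon/\eta}/(2\tau_1)$. This proves (15).

**Step 3: The certificate.** First apply both steps with $\varepsilon=a_0/10$. By (15), the edge is farther than $3\rho$ from $\mathcal A$. By (14), $s\ge s_0$ for a constant $s_0>0$ independent of $\kappa$.

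Apply both steps again with $\varepsilon=\min\{a_0/10,\ s_0^2/(32L)\}$. Choose $\delta_0$ small enough for both applications, and with $64\delta_0^2<q_\rho$. Then all flat points lie within $3\rho$ of $\mathcal A$. So does $x_T$, except with probability $e^{-c_1/\eta}$.

Thus $\ell\ge a-4\varepsilon>\kappa a$ and $b\ge a+s_0^2/(8L)$. For small $\kappa_0$, formula (2) gives the theorem with $c=s_0^2/(16L\bar a)$. ∎

### 4.5. Theorem 4: Safe Meta-Adaptation

It remains to show that the contract of Section 3.3 protects the lower levels without paralysing the top one. Let the mission length be $N=\lfloor e^{A/\eta}\rfloor$, with $0<A\le\bar a$. In this subsection, changes of $\theta$ are the only disturbances.

**Definition 5 (Safe Branch).** A continuous path $\theta(\alpha)$, $0\le\alpha\le1$, with sets $\mathcal A_\alpha$, is a *safe branch* if every point of $[0,1]$ has a neighbourhood $J$, an open set $O$ and a compact set $K$ with $O\subset K\subset\mathcal U$ such that, for each $\alpha\in J$:

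- $\mathcal A_\alpha\subset O$ is a transitive attractor for $K$ at $\theta(\alpha)$;
- the chain at $\theta(\alpha)$ stays in $K$ for $N$ steps with probability tending to one, uniformly over starting points in $O$.

This is a property of the true system. The monitor is given none of these sets.

**Theorem 4 (Safe Meta-Adaptation).**

(a) For every system and every meta-learner that obeys the contract,

$$\mathbb P(\text{exit from }\mathcal U\text{ by time }N)\le\mathbb P(\text{exit by time }N\text{ with }\theta\text{ never changed})+2\eta.$$

(b) Let $\sigma=1$, and start at $x_0\in\mathcal A_0$ on a safe branch. There is $c\in(0,1)$ such that the following holds for $T=\lceil N^{1-c/2}\rceil$ and all sufficiently small positive $\kappa$ and $\delta/\kappa$. A meta-learner that proposes the successive points of a fine fixed partition of the branch reaches $\theta(1)$ in $O(N^{1-c/2})$ steps, and the state stays in $\mathcal U$ for the whole mission, with probability tending to one.

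*Proof.* **Part (a).** Until the first change, the chain agrees with the one in which $\theta$ is frozen. The event $\mathcal E$ fails in some block with probability at most $Ne^{-\eta^{-3/2}}\le\eta$.

Suppose that a change follows a block for which $\mathcal E$ holds. Until the next change, the new parameter acts as a disturbance of size at most $\delta$. By Theorem 1, the conditional probability of an exit in this period is at most $N/\widehat T\le\eta^2$. There are at most $1/\eta$ such periods.

**Part (b).** Apply Theorem 3 at each point $\alpha$, with the set $K$ of Definition 5 and $a_0=A/2$. Shrink $J$ so that its parameters lie within the resulting $\delta_0$ of $\theta(\alpha)$. Take a finite open subcover. Let $c<1$, $\kappa_0$ and $\delta_0$ be positive lower bounds for its constants, and take $\kappa\le\kappa_0$ and $\delta\le\kappa\delta_0$.

Choose the partition so that consecutive points lie in a common member of the cover and their parameters differ by at most $\delta$.

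Suppose that a block at a partition point $\alpha_i$ starts in the set $O$ of a member containing $\alpha_i$. This holds for the first block. With probability tending to one, the record lies in the corresponding $K$, and

$$\widehat T\ge T^{1+c}\ge N/\eta^2.$$

The next change is therefore allowed.

By Lemma 6(i), applied over a final stretch of the block, the last state is arbitrarily close to $\mathcal A_{\alpha_i}$ with probability tending to one. It thus lies in the set $O$ of a member containing both $\alpha_i$ and $\alpha_{i+1}$. Induction over the finitely many blocks shows that $\theta(1)$ is reached. Safety follows from (a) and Definition 5 at $\alpha=0$. ∎

## 5. Numerical Illustrations

### 5.1. Required Record Length

By Theorem 2, certifying $N$ steps of a contracting Gaussian system takes a record of about $N^{L/(L+\lambda)}$ steps. The table evaluates this leading-order law. It ignores constants and is not a finite-sample guarantee.

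| $\lambda/L$ | Record length | Value for $N=10^9$ |
|---|---|---|
| $1$ | $N^{1/2}$ | $3.2\times10^4$ |
| $1/2$ | $N^{2/3}$ | $10^6$ |
| $1/10$ | $N^{10/11}$ | $1.5\times10^8$ |
| $\to0$ | $N$ | $10^9$ |

The first row describes a Hebbian rule with uniform weight decay and an isotropic Gaussian drive. The last recovers the classical limit of testing without structural knowledge [2].

### 5.2. Failure Without a Noise Floor

Consider the planar rules $(-x^{(1)},-x^{(2)})$ and $(-x^{(1)},+x^{(2)})$, clamped outside $\mathcal U$. Start at the origin, with noise in the first coordinate only. The two records are identical for all time. Under a small constant disturbance $(0,\delta)$, the first system remains stable, while the second leaves $\mathcal U$ in $O(\eta^{-1}\log(1/\delta))$ steps. So A3 cannot simply be dropped, since it is the noise that exposes hidden directions.

## 6. Discussion

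### 6.1. Relation to Existing Results

In [1], the robustness margin is an input to the guarantee. Here a margin for the long-run invariant is obtained from the record. Theorem 2(b) also shows that step bounds and Lipschitz constants do not determine the lifetime, since its two systems share both.

The failures of early warning in [9, 10] concern indicators based on typical fluctuations. The slope $s$ is instead measured at the extremes of the record. Theorem 1 bounds the probability of a missed warning for every failure mechanism. Theorem 3 shows that this protection does not come from a monitor that always refuses.

### 6.2. Practical Significance

The monitor uses no rewards, gradients, resets or transition pairs. By Theorem 2, having the transitions would not improve the optimal exponent. The same theorem puts a price on loose Lipschitz bounds, because $L$ enters the exponent of the testing time.

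### 6.3. Limitations

1. **Asymptotic regime.** The threshold for $\eta$ depends on the dimension, and A4 is far from optimized. Computing $\ell$ and $s$ requires global minimization.
2. **Inputs.** Experience is independent across ticks. Temporal correlation must be included in the state or in the disturbance.
3. **Prior knowledge.** The Lipschitz bound and the noise floor must be valid.
4. **Scope of completeness.** Theorems 3 and 4(b) use Gaussian exploration noise, exponentially long records and a single transitive attractor. The tuning in Theorem 4(b) depends on the branch, although safety holds for every tuning.
5. **Scope of optimality.** The exponent is optimal over contracting Gaussian systems. We do not claim that the certificate is optimal for each individual system.

## 7. Conclusions

A Lipschitz contract and a noise floor let a coupled learning system certify its own future.

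1. **Theorem 1** converts the visited states into a lifetime bound with a robustness margin.
2. **Theorem 2** identifies the optimal extrapolation exponent $1+\lambda/L$.
3. **Theorem 3** gives a polynomial gain for every transitive attractor.
4. **Theorem 4** turns the certificate into a meta-learning contract that is safe and permits progress.

Natural next questions concern Markovian experience, regimes with several recurrent sets, and certificates whose cost is polynomial in the dimension.

## References

[1] O. Bychkov. Bounded coupled AI learning dynamics in tri-hierarchical drone swarms. arXiv:2603.20333, 2026.

[2] B. Littlewood, L. Strigini. Validation of ultrahigh dependability for software-based systems. *Communications of the ACM* 36, 1993.

[3] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters* 29, 1997.

[4] S. Di Gregorio, G. Carnevale, G. Notarstefano. Safe control of feedback-interconnected systems via singular perturbations. arXiv:2604.02132, 2026.

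[5] M. Scheffer et al. Early-warning signals for critical transitions. *Nature* 461, 2009.

[6] C. Kuehn, G. Malavolta, M. Rasmussen. Early-warning signals for bifurcations in random dynamical systems with bounded noise. arXiv:1803.00382, 2018.

[7] A. Salamati, A. Lavaei, S. Soudjani, M. Zamani. Data-driven verification and synthesis of stochastic systems via barrier certificates. arXiv:2111.10330, 2021.

[8] F. Berkenkamp, M. Turchetta, A. Schoellig, A. Krause. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*, 2017.

[9] A. Hastings, D. B. Wysham. Regime shifts in ecological systems can occur with no warning. *Ecology Letters* 13, 2010.

[10] P. D. Ditlevsen, S. J. Johnsen. Tipping points: early warning and wishful thinking. *Geophysical Research Letters* 37, 2010.

[11] V. N. Livina, F. Kwasniok, T. M. Lenton. Potential analysis reveals changing number of climate states during the last 60 kyr. *Climate of the Past* 6, 2010.

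[12] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[13] F. Galarza-Jimenez, M. Zamani, S. Jafarpour. Trajectory-based safety of monotone systems: verification and control synthesis. arXiv:2605.16660, 2026.

[14] K. Kang, P. Gradu, J. Choi, M. Janner, C. Tomlin, S. Levine. Lyapunov density models: constraining distribution shift in learning-based control. *ICML*, 2022.

[15] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[16] E. N. Barron, R. Jensen. Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Communications in Partial Differential Equations* 15, 1990.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
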